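# The Minimax Excess Risk of First-Order Methods under an Arbitrary Sampling Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what a biased, stratified or dependent training set is worth to a first-order method. The population risk is $\mu$-strongly convex, the gradient noise is bounded by $B$, and the training set $S$ is a random subset of a finite population, with an arbitrary known law. We prove that the best excess risk that can be guaranteed in every dimension and for every condition number is, up to universal constants,
$$\frac{B^2}{\mu}\max_\rho\ \mathbb E\,\rho(S),$$
where $\rho$ ranges over the nonnegative, nonincreasing set functions with $\rho(A)\le \mathbb E_{\xi\sim\mathcal D}\sqrt{\rho(A)-\rho(A\cup\xi)}$ for all $A$. The rate is attained by a stochastic gradient method whose order and step sizes come from the dual of this convex program. It follows that learning is possible exactly when the training set contains large i.i.d. samples, and that it can be impossible when gradients are easy to estimate. For federated learning with $m$ heterogeneous agents and a fixed number $k$ of samples each, the worst-case rate is $m^{-1+1/(2^{k+1}-1)}$.

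## 1 INTRODUCTION

A learner who wants to minimize a population risk $\mathcal L(x)=\mathbb E_{\xi\sim\mathcal D}[\ell(x,\xi)]$ often does not hold i.i.d. draws from $\mathcal D$. The data may come from another distribution, from many heterogeneous agents, from a survey or from a Markov chain. Each situation has its own theory, and one would like a single quantity that gives the value of any training set.

Scaman et al. (2024) proposed such a quantity: the minimax mean squared error $\sigma^2$ of estimating one gradient. For $\mu$-strongly convex and $L$-smooth risks, they showed that the minimax excess risk is at least $\sigma^2/2\mu$. This bound is exact for deterministic oracles, and tight up to the condition number $\kappa=L/\mu$ for i.i.d. samples with bounded gradient noise. For a general random training set, their upper bound involves a uniform estimation error that need not tend to zero. They also leave the lower bound for federated learning open.

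Two other lines of work are close to ours. Chen et al. (2020) and Brown-Cohen (2021) study worst-case data collected by an arbitrary known random process. Their results concern mean estimation and, with dimension-dependent bounds, linear regression. For Markovian data, Duchi et al. (2012), Nagaraj et al. (2020) and Even (2023) give rates in terms of mixing or hitting times, with lower bounds on particular chains. We know of no earlier result that gives the dimension-free optimization rate of each sampling process.

**Contributions.**

- We introduce the **sequential error** $\Lambda$ of a sampling design, and prove that $B^2\Lambda/\mu$ is **the minimax excess risk of every design**, up to universal constants (Theorem 1).
- We show that **a form of SGD is always optimal**. Only its order and its weights depend on the design.
- We show that **estimation error does not govern learning**. The two agree for i.i.d. samples, differ polynomially for stratified samples, and can be of orders $1/n$ and $1$ for a Markov chain with a constant spectral gap.
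- We derive **matching bounds** for transfer learning, federated learning and dependent data.

**Outline of the paper.** Section 2 defines the model and $\Lambda$. Section 3 states the general bounds, and Section 4 evaluates them. The proofs are in the appendices.

**Notations.** We write $A\cup\xi$ for $A\cup\{\xi\}$, $A^c$ for the complement of $A$, and $\partial_\xi\rho(A)=\rho(A)-\rho(A\cup\xi)$. Inclusions $\subset$ are not necessarily strict. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_1$ is the $\ell_1$ norm.

## 2 PROBLEM SETUP

### 2.1 Statistical learning

Let $\mathcal D$ be a distribution on a finite, arbitrarily large set $\Xi$. Fix $\mu,B>0$.

**Definition 1 (Function class).** $\mathcal F_d(L,R)$ is the set of losses $\ell:\mathbb R^d\times\Xi\to\mathbb R$, continuously differentiable in $x$, such that:

1. $\mathcal L$ is $\mu$-strongly convex and $L$-smooth, and its minimizer satisfies $\|x^*\|\le R$;
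2. for every $x$, the gradients $\nabla\ell(x,\xi)$, $\xi\in\Xi$, lie in a ball of radius $B$.

This is the bounded variation class of Scaman et al. (2024), with a bound on $\|x^*\|$ so that iterations can be counted. As in their work, the individual losses need not be convex.

### 2.2 Sampling oracles and first-order algorithms

**Definition 2 (Design).** A *design* is the law $P$ of a random nonempty set $S\subset\Xi$. The set $S$ is drawn once, before the optimization. A query at $x$ returns $S$ and $(\nabla\ell(x,\xi))_{\xi\in S}$.

The algorithm knows $P$ and $\mathcal D$, and does not know $\ell$. If the data are generated as a sequence, nothing is lost by keeping only the set, because the sequence can be redrawn from its conditional law given $S$. Let $\mathcal A_T$ be the class of randomized algorithms that make at most $T$ adaptive queries and then return a point $\hat x$. We make one assumption throughout.

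**Assumption 1.** Almost surely, $S$ contains at most half of the points of the support of $\mathcal D$.

### 2.3 Minimax excess risk

With $\mathcal L^*=\mathcal L(x^*)$, we study
$$\varepsilon(P)=\sup_{L,R}\ \inf_{T}\ \sup_d\ \inf_{\mathsf A\in\mathcal A_T}\ \sup_{\ell\in\mathcal F_d(L,R)}\mathbb E\big[\mathcal L(\hat x)-\mathcal L^*\big].$$
This is the best guarantee that depends neither on the dimension nor on the condition number. The number of passes over the data may depend arbitrarily on every parameter except $d$.

### 2.4 Sequential error

**Definition 3 (Sequential error).** A function $\rho:2^\Xi\to[0,\infty)$ is *admissible* if it is nonincreasing for inclusion and
$$\rho(A)\le\sum_{\xi\in\Xi}\mathcal D(\xi)\sqrt{\partial_\xi\rho(A)}\qquad\text{for all }A\subset\Xi.\tag{1}$$
The *sequential error* of $P$ is $\Lambda(P)=\max\{\mathbb E_{S\sim P}\,\rho(S):\rho\text{ admissible}\}$.

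For intuition, take $\mu=B=1$ and think of $\rho(A)$ as the squared norm of the part of $x^*$ that the points of $A$ do not reveal. Strong convexity forces the population gradient to have an inner product of order $\rho(A)$ with this part. A unit vector whose inner product with it is $c$ reveals $c^2$ of the squared norm. Inequality (1) combines these two facts.

**Example 1 (Fixed data).** Inequality (1) gives $\rho(A)\le\mathcal D(A^c)\sqrt{\rho(A)}$, so $\rho(A)\le\mathcal D(A^c)^2\le1$. If $S=S_0$ is deterministic, the function $\mathcal D(S_0^c)^2\mathbf 1\{A\subset S_0\}$ is admissible. Hence $\Lambda=\mathcal D(S_0^c)^2$, in agreement with Scaman et al. (2024, Proposition 11).

## 3 EXCESS RISK BOUNDS FOR ARBITRARY DESIGNS

### 3.1 Lower bound

Every admissible function bounds from below the learning curve of some problem.

**Proposition 1.** Let $\rho$ be admissible, let $\mathcal D(\xi_0)>0$ and let $\epsilon>0$. There are $L,R,C$ with the following property. For all $T\ge1$ and $d\ge C\log(2T)$, there is a distribution on $\mathcal F_d(L,R)$ under which, for every training set $S\not\ni\xi_0$ and every algorithm in $\mathcal A_T$,
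$$\mathbb E\big[\mathcal L(\hat x)-\mathcal L^*\big]\ge\frac{B^2}{128\mu}\big(\rho(S)-\epsilon\big).$$

In the construction, each direction that an algorithm discovers carries a small mark recording the set $A$ of points used to discover it. At a marked point, the gradient of a further point $\xi$ reveals a piece of $x^*$ whose size is set by $\partial_\xi\rho(A)$. The main work is to make these gradients those of fixed smooth losses with a strongly convex mean.

Maxima of linear functions and random rotations are standard tools (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016; Carmon et al., 2020). Recording the sample in the iterates appears in Amir et al. (2021), and is related to attacks in adaptive data analysis (Hardt and Ullman, 2014; Livni, 2022). Changing a gradient while barely changing the function is in the spirit of Alberti (1991).

### 3.2 Upper bound

**Proposition 2.** For all $L,R$, there is a number $T$, independent of $d$, such that Algorithm 1 makes at most $T$ queries and satisfies $\mathbb E[\mathcal L(\hat x)-\mathcal L^*]\le512B^2\Lambda(P)/\mu$ on $\mathcal F_d(L,R)$.

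Let $\mathcal N$ be the family of nonempty sets $A$ with $\mathcal D(A)<1$. Convex duality (Lemma 5) provides weights $a(A)\ge0$ and $\phi(A,\xi)\ge0$, for $A\in\mathcal N$ and $\xi\notin A$. They form a flow on the subsets of $\Xi$. Put $\phi(\emptyset,\cdot)=0$ and
$$I(A)=\sum_{\xi\in A}\phi(A\setminus\xi,\xi),\qquad w(A)=a(A)+I(A).$$
Fix a point $\xi_A\in A$ and let
$$H_A(x)=\sum_{\xi\in A}\mathcal D(\xi)\nabla\ell(x,\xi)+\mathcal D(A^c)\nabla\ell(x,\xi_A).$$

**Algorithm 1 (SGD along a flow, written for $\mu=B=1$).** Start from $A=S$. Stop with probability $a(A)/w(A)$, or remove a point $\xi$ with probability $\phi(A\setminus\xi,\xi)/w(A)$ and repeat. Return the point $x$ computed by $\mathrm{Solve}(A)$, which is defined as follows.

1. If $I(A)=0$, set $z=0$. Otherwise draw $\xi\in A$ with probability $\phi(A\setminus\xi,\xi)/I(A)$. Let $A'=A\setminus\xi$, compute $(x',e')=\mathrm{Solve}(A')$, and set
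$$z=x'-\frac{\mathcal D(\xi)}{\phi(A',\xi)}\Big(a(A')\big[\nabla\ell(x',\xi)-\nabla\ell(x',\xi_{A'})\big]+\frac{e'}{\mathcal D(A'^c)}\Big).\tag{2}$$
2. Let $e(x)=a(A)H_A(x)+I(A)(x-z)$. Start from $x=z$. While $\|e(x)\|>6a(A)\mathcal D(A^c)$, set $x\leftarrow x-e(x)/(a(A)L+I(A))$. Return $(x,e(x))$.

The algorithm thus orders a random part of $S$ and takes one importance-weighted stochastic step for each new point. Step 2 is an inexact implicit step, as in Solodov and Svaiter (1999), with $H_A$ acting as a hint in the sense of Rakhlin and Sridharan (2013). It uses no fresh data, which is why $\kappa$ affects only the running time.

### 3.3 The minimax excess risk

**Theorem 1.** For every distribution $\mathcal D$ and every design $P$ satisfying Assumption 1,
$$\frac1{256}\,\frac{B^2\Lambda(P)}{\mu}\ \le\ \varepsilon(P)\ \le\ 512\,\frac{B^2\Lambda(P)}{\mu}.$$

*Proof.* The upper bound is Proposition 2. Let $\rho$ attain $\Lambda$. Averaging over the support of $\mathcal D$ and using Assumption 1, we find $\xi_0$ in this support with $\mathbb E[\rho(S)\mathbf 1\{\xi_0\notin S\}]\ge\Lambda/2$. Apply Proposition 1 and let $\epsilon\to0$. ∎

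**Remark 1 (Scope).** The hard instances have non-convex individual losses and a very large condition number. The lower bound allows exponentially many queries in $d$, and remains valid if the identities of the sampled points are hidden. It does not cover an unlimited number of queries in a fixed dimension.

## 4 APPLICATIONS

The program defining $\Lambda$ has exponential size, but it can often be solved by hand up to constants.

**Table 1.** Orders of magnitude for $\mu=B=1$, under the hypotheses stated below.

| Design | Bound on the squared error of the empirical mean | Minimax excess risk |
|---|---|---|
| Supervised | $1/n$ | $1/n$ |
| Transfer | $d_{\rm TV}(\mathcal D,\mathcal D')^2+1/n$ | $\omega_n^2$ |
| Federated, disjoint agents | $1/(mk)$ | $m^{-1+1/(2^{k+1}-1)}$ |
| $k$-wise independent, worst case | $1/n$ | $1/k$ |
| Walk on an expander with $N$ vertices | $1/n$ | $\min\{1,(\log N)/n\}$ |

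### 4.1 When is learning possible?

Let $Z_m$ be the set formed by $m$ i.i.d. draws from $\mathcal D$. Let $\Delta_m$ be the minimum of $\mathbb P(Z_m\not\subset S)$ over all couplings of $Z_m$ and $S$.

**Proposition 3.** For all $m\ge1$, we have $\Delta_m^3/(4m^2)\le\Lambda(P)\le\Delta_m+4/m$.

Along a sequence of designs, the risk therefore tends to zero if and only if $\Delta_m\to0$ for every $m$. Chen et al. (2020) ask which collection processes make learning from worst-case data possible. This answers their question for our class of problems and algorithms.

### 4.2 Supervised and transfer learning

Let $S$ consist of $n$ i.i.d. draws from a source $\mathcal D'$, and put
$$\omega_n=\max\{\mathbb E_{\mathcal D}f:\ f:\Xi\to[0,1],\ n\,\mathbb E_{\mathcal D'}f^2\le1\}.$$

**Proposition 4.** We have $\Lambda\le5\omega_n^2$. If $n\max_\xi\mathcal D'(\xi)\le1/8$, then also $\Lambda\ge\omega_n^2/128$.

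Note that $\omega_n\le d_{\rm TV}(\mathcal D,\mathcal D')+n^{-1/2}$, with equality when $\mathcal D'=\mathcal D$. In that case the implicit step also works in the original model of Scaman et al. (2024), where the data space is arbitrary and only the gradients are observed.

**Proposition 5.** From the gradients at $n$ i.i.d. draws from $\mathcal D$, an expected excess risk of at most $128B^2/(\mu(n+1))$ is achievable for every $L$ and $d$.

**Comparison with the literature.** Proposition 7 of Scaman et al. (2024) places this risk between $B^2/(8\mu n)$ and $11\kappa B^2/(\mu n)$. The factor $\kappa$ can thus be removed without any convexity of the individual losses.

### 4.3 Federated learning

Each of $m$ independent agents holds $k$ i.i.d. draws from its own distribution $\mathcal D_i$, and the target is $\mathcal D=\frac1m\sum_i\mathcal D_i$. This is also the model of stratified sampling.

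**Proposition 6.** Let $\alpha=m^{1/(2^{k+1}-1)}$. For all $\mathcal D_1,\dots,\mathcal D_m$, we have $\Lambda\le18\alpha/m$. If the $\mathcal D_i$ are uniform on disjoint sets of at least $2k$ points and $\alpha\ge4$, then $\Lambda\ge\alpha/(512m)$.

The rates for $k=1,2,3$ are $m^{-2/3}$, $m^{-6/7}$ and $m^{-14/15}$. In the worst case, the rate $O(1/m)$ is reached if and only if $k\ge\log_2\log_2m-O(1)$.

**Comparison with the literature.** Stratification never increases the variance of an average, yet here it slows learning polynomially. In particular, the factor $\kappa$ in the federated bound of Scaman et al. (2024, Table 1) cannot be replaced by a constant for the algorithms considered here. For individually Lipschitz and strongly convex losses, stability (Bousquet and Elisseeff, 2002) gives the pooled rate $1/(mk)$, so the two classes differ.

### 4.4 Learning from dependent data

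A training set generated from little randomness is worth little, whatever its size.

**Proposition 7.** Let $\mathcal D$ be uniform on $N$ points. If $|S|\le n\le N/4$ and $S$ takes at most $M\ge2$ values, then
$$\Lambda\ge\frac1{32}\min\Big\{1,\frac{\log(N/n)}{\log M}\Big\}.$$

**Corollary 1.** Let $\mathcal D$ be uniform on $N\ge4n^2$ points.

1. Let the data be the values at $n\ge k$ distinct points of a uniformly random polynomial of degree less than $k$ over the field $\mathbb F_N$. Then $1/(64k)\le\Lambda\le4/k$. The upper bound holds for all $k$-wise independent samples.
2. Let the data be $n$ successive states of the stationary random walk on a regular graph of bounded degree, whose nontrivial transition eigenvalues lie in $[-1/2,1/2]$. Then $\Lambda=\Theta(\min\{1,(\log N)/n\})$.

**Comparison with the literature.** In the second example, the empirical mean has squared error at most $3B^2/n$, while the mixing time is of order $\log N$. The mixing time in the analyses of Markovian SGD therefore cannot be replaced by the inverse spectral gap, even if the data are stored and reused.

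## 5 CONCLUSION

For strongly convex risks with bounded gradient noise, one inequality on set functions determines the value of every training set to first-order methods, and its dual is an optimal SGD. We leave open whether the formula holds for unlimited queries in a fixed dimension, what the rate of a design is at a given condition number, and what replaces (1) for gradients that are Lipschitz in the data.

## A Proof of the lower bound

Rescaling $x$ and $\ell$ shows that excess risks scale as $B^2/\mu$. In this appendix we take $\mu=1$ and $B=2$, and we assume $\rho\not\equiv0$. "Smooth" means $C^\infty$. The constants in $O(\cdot)$ depend only on $\mathcal D$ and $\rho$.

### A.1 A polyhedral function

Let $\mathcal R$ be the set of positive values of $\rho$. The *level* of $r\in\mathcal R$ is $\lfloor\log_2(1/r)\rfloor$, and the level of $0$ is $\infty$. We work in $\mathbb R^{\mathcal R}$, with basis $(e_r)$.

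Let $v$ be the vector with positive coordinates such that, for every $r\in\mathcal R$, the sum of $v(r')^2$ over the $r'\le r$ of the same level as $r$ equals $r$. For $r\in\mathcal R\cup\{0\}$, let $u_r$ be the restriction of $v$ to the coordinates whose level is smaller than that of $r$. Level $j$ contributes at most $2^{-j}$ to $\|v\|^2$, so
$$\|v\|^2\le2,\qquad r\le\|v\|^2-\|u_r\|^2\le4r.\tag{3}$$

Let $V_A=\mathrm{span}\{e_r:r>\rho(A)\}$. Let $g_{A,\xi}$ be the normalized restriction of $v$ to the coordinates $r\in(\rho(A\cup\xi),\rho(A)]$ that have the same level as $\rho(A)$, or $0$ if there are none. Then $g_{A,\xi}\in V_{A\cup\xi}\cap V_A^\perp$. The number $\langle g_{A,\xi},v\rangle^2$ equals $\partial_\xi\rho(A)$ if $\rho(A)$ and $\rho(A\cup\xi)$ have the same level, and equals $\rho(A)$ otherwise. In both cases,
$$\langle g_{A,\xi},v\rangle\ge\sqrt{\partial_\xi\rho(A)}.\tag{4}$$

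Choose $M\ge\|v\|_1+\sqrt{|\mathcal R|}$ with $Mv(r)\ge1$ for all $r$. Let $\mathcal P$ be the set of the nonnegative vectors
$$p_A=\tfrac14u_{\rho(A)}+\sum_\xi\mathcal D(\xi)g_{A,\xi}\quad(A\subset\Xi),\qquad q_r=\tfrac14u_r+Me_r\quad(r\in\mathcal R).$$
Put $\mathcal P_A=\{p_A\}\cup(\mathcal P\cap V_A)$ and
$$F(y)=\max_{p\in\mathcal P}\,-\langle p,y\rangle,\qquad F_A(y)=\max_{p\in\mathcal P_A}-\langle p,y\rangle.$$

**Lemma 1.**

- (a) $F(v/4)\le-\|v\|^2/16$, and $F_A(y)+\frac12\|y\|^2\ge(\rho(A)-\|v\|^2)/32$ for $y\in V_A$.
- (b) $F_A=F$ on $V_A$.
- (c) Each $p\in\mathcal P_A$ can be written $\sum_\xi\mathcal D(\xi)p^\xi$, with $p^\xi\in V_{A\cup\xi}$ and $\|p^\xi-p\|\le\sqrt2$.

*Proof.* (a) By (4), (1) and (3), $\langle p_A,v\rangle\ge\|u_{\rho(A)}\|^2/4+\rho(A)\ge\|v\|^2/4$. Also $\langle q_r,v\rangle\ge1\ge\|v\|^2/4$. This proves the first claim. For $y\in V_A$ we have $\langle p_A,y\rangle=\langle u_{\rho(A)},y\rangle/4$. Hence $F_A(y)+\frac12\|y\|^2\ge-\|u_{\rho(A)}\|^2/32$, and (3) gives the second claim.

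(b) If $\rho(A)=0$, then $\mathcal P_A=\mathcal P$. Otherwise let $j$ be the level of $\rho(A)$, and let $\mathcal J$ be the set of $r>\rho(A)$ of level $j$. Give $p_{A'}$ the level of $\rho(A')$, and $q_r$ the level of $r$. The vectors of level less than $j$ lie in $V_A$, hence in $\mathcal P_A$. If $p$ has level at least $j$, then $\sum_{r\in\mathcal J}p(r)\le M$. So for $y\in V_A$,
$$\langle p,y\rangle-\tfrac14\langle u_{\rho(A)},y\rangle=\sum_{r\in\mathcal J}p(r)y(r)\ge M\min\big(\{0\}\cup\{y(r):r\in\mathcal J\}\big).$$
Equality holds for $p_A$ or for some $q_r$ with $r\in\mathcal J$, and these vectors belong to $\mathcal P_A$.

(c) If $p\in V_A$, take $p^\xi=p$. Otherwise $p=p_A$, and we take $p^\xi=\frac14u_{\rho(A)}+g_{A,\xi}$. Two nonnegative vectors of norm at most one are at distance at most $\sqrt2$. ∎

### A.2 Marking the directions

Fix a small $\delta\in(0,1/2)$. For each pair $(r,A)$ with $r>\rho(A)$, add a new orthonormal basis vector $e_{r,A}$. Call the enlarged space $\mathcal X$, and write its points as $x=(y,z)$ with $y\in\mathbb R^{\mathcal R}$. Define a linear map $J_A:V_A\to\mathcal X$ by $J_Ae_r=e_r+\delta e_{r,A}$, and let
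$$W_S=\sum_{A\subset S}J_AV_A.$$
The vectors $e_r+\delta e_{r,A}$ are linearly independent, so
$$W_S\cap W_{S'}=W_{S\cap S'}.\tag{5}$$
Moreover $y\in V_S$ whenever $(y,z)\in W_S$.

**Lemma 2.** There are a smooth, convex, $O(1)$-Lipschitz function $f:\mathcal X\to\mathbb R$ with bounded Hessian and $|f(0)|=O(1)$, and smooth fields $N_\xi:\mathcal X\to\mathcal X$ with bounded derivative, such that:

- (a) $f(v/4,0)\le-\|v\|^2/16+O(\delta)$, and $f(x)+\frac12\|x\|^2\ge(\rho(S)-\|v\|^2)/32$ on $W_S$;
- (b) $\|N_\xi-\nabla f\|\le\sqrt2+O(\delta)$ and $\|\sum_\xi\mathcal D(\xi)N_\xi-\nabla f\|=O(\delta)$ everywhere;
- (c) $N_\xi(W_S)\subset W_{S\cup\xi}$ for all $S$ and $\xi$.

*Proof.* Let $C_0=\max_{p\in\mathcal P}\|p\|$. Choose $0<\theta\le\delta$ with $1/\theta\ge2+4C_0/\delta^2$. Let $z_A$ be the restriction of $z$ to the pairs $(r,A')$ with $A'\subset A$, and define
$$\Phi_A(x)=F_A(y)+\delta\|z_A\|_1+\theta^{|A|+1},\qquad\Phi=\max_A\Phi_A.$$
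We claim that
$$\Phi(x)\ge\Phi_A(x)+\theta^{|A|+1}\qquad\text{if }x\in W_S\text{ and }A\not\subset S.\tag{6}$$
Put $o=\theta^{|A|+1}$ and $D=\|z\|_1-\|z_A\|_1$. Since $z=z_S$, Lemma 1(b) gives $\Phi_S(x)-\Phi_A(x)\ge\delta D-o$. This proves (6) if $\delta D\ge2o$.

Otherwise let $A'=A\cap S$, so that $z_{A'}=z_A$ and $|A'|<|A|$. Remove from $x$ its components along the generators $e_r+\delta e_{r,A''}$ with $A''\not\subset A'$. This shows that $y$ is within $D/\delta$ of $V_{A'}$. By Lemma 1(b), $F_{A'}(y)\ge F(y)-2C_0D/\delta$. Therefore
$$\Phi_{A'}(x)-\Phi_A(x)\ge o\,(1/\theta-1-4C_0/\delta^2)\ge o,$$
and (6) follows.

The function $\Phi$ is a maximum of affine pieces indexed by triples $i=(A,p,s)$. Here $p\in\mathcal P_A$, and $s$ is a sign vector on the coordinates of $z_A$. The gradient of piece $i$ is $-p+\delta s$.

Let $\zeta$ be a centered random vector with a smooth density supported in a small ball, of radius at most $\delta$. Put $f(x)=\mathbb E\,\Phi(x+\zeta)$. Let $\lambda_i(x)$ be the probability that $i$ is the first maximizing piece at $x+\zeta$, in a fixed order. The $\lambda_i$ are smooth with bounded derivatives, and $\nabla f=\sum_i\lambda_i\cdot(-p+\delta s)$. If the ball is small enough, (6) shows that $\lambda_i=0$ on $W_S$ unless $A\subset S$. Define
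$$N_\xi=-\sum_{i=(A,p,s)}\lambda_i\,J_{A\cup\xi}\,p^\xi.$$
Then (c) holds, and (b) follows from Lemma 1(c). Finally $\Phi\le f\le\Phi+O(\delta)$, so (a) follows from Lemma 1(a). ∎

### A.3 From vector fields to losses

The fields $N_\xi$ need not be gradients. We also need an analogue of Lemma 2(c) in a neighborhood of $W_S$. The next two lemmas deal with both points.

Let $\Pi_A$ be the orthogonal projection onto $W_A$, and let $d_A$ be the distance to $W_A$. By (5), the seminorms $d_{A\cap A'}$ and $d_A+d_{A'}$ have the same kernel. So there is $K\ge1$ such that
$$d_{A\cap A'}\le K(d_A+d_{A'})\qquad\text{for all }A,A'.\tag{7}$$
List the subsets of $\Xi$ as $A_1,\dots,A_\nu$ by nondecreasing size, and abbreviate to $W_k,\Pi_k,d_k$.

A *ladder of slope* $\beta$ consists of radii $0<\eta_k<\eta_k'$ with $\eta'_{k+1}\le\eta_k/(8K)$, and smooth functions $\chi_k:\mathcal X\to[0,1]$ such that
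$$\chi_k=1\text{ if }d_k\le\eta_k,\qquad\chi_k=0\text{ if }d_k\ge\eta_k',\qquad d_k\|\nabla\chi_k\|\le\beta.$$
Ladders exist with $\beta$ and $\eta_1'$ arbitrarily small: take for $\chi_k$ a slowly varying function of $\log d_k$.

**Lemma 3.** For every $s>0$, there are $\eta\in(0,s]$ and a smooth $2$-Lipschitz map $\pi:\mathcal X\to\mathcal X$ with the following properties. First, $\|\pi(x)-x\|\le s$ for all $x$. Second, for every $S$, the derivative $D\pi(x)$ vanishes on $W_S^\perp$ whenever $d_S(x)\le\eta$.

*Proof.* Take a ladder with $(1+\beta)^\nu\le2$ and $\eta_1'\le s/2$. Put
$$\pi_k(x)=x-\chi_k(x)(x-\Pi_kx),\qquad\pi=\pi_1\circ\dots\circ\pi_\nu,\qquad\eta=\eta_\nu/2.$$
Each $\pi_k$ is $(1+\beta)$-Lipschitz and moves points by at most $\eta'_k$. So $\pi$ is $2$-Lipschitz and moves points by at most $s$. Let $x^{(k)}$ be the argument of $\pi_k$ in the composition. Then $\|x^{(k)}-x\|\le\sum_{j>k}\eta_j'\le\eta_k/4$.

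Suppose $d_S(x)\le\eta$. Let $k$ be the smallest index with $A_k\subset S$ and $d_k(x)\le\eta_k/2$. It exists because $S$ itself qualifies. Then $d_k(x^{(k)})<\eta_k$, so $D\pi_k(x^{(k)})=\Pi_k$.

Let $j>k$. If $d_j(x^{(j)})>\eta_j'$, then $D\pi_j(x^{(j)})$ is the identity. Otherwise $d_j(x)\le2\eta_j'\le\eta_k/4$, and we claim that $A_k\subset A_j$. If not, $A_i=A_j\cap A_k$ has $i<k$, and (7) gives $d_i(x)\le K\eta_k\le\eta_i/2$, contrary to the choice of $k$. So $W_k\subset W_j$, and $\Pi_k\pi_j=\Pi_k$.

In both cases $\Pi_kD\pi_j(x^{(j)})=\Pi_k$. By the chain rule, $D\pi(x)$ vanishes on $W_k^\perp$, which contains $W_S^\perp$. ∎

**Lemma 4.** There are $\eta\in(0,\delta]$ and smooth functions $h_\xi:\mathcal X\to\mathbb R$ such that, everywhere,
$$|h_\xi-f|\le\delta,\qquad\|\nabla h_\xi-\nabla f\|\le\sqrt2+O(\delta),\qquad\Big\|\sum_\xi\mathcal D(\xi)\nabla h_\xi-\nabla f\Big\|=O(\delta),$$
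and such that $h_\xi(x)=h_\xi(\Pi_Sx)$ whenever $\xi\in S$ and $d_S(x)<\eta$.

*Proof.* Define the local models
$$h_{k,\xi}(x)=f(\Pi_kx)+\langle N_\xi(\Pi_kx),\,x-\Pi_kx\rangle.$$
By Lemma 2(c), $\nabla h_{k,\xi}(x)\in W_{A_k\cup\xi}$ for all $x$. By Taylor's formula there is a constant $C_1$, which may depend on $\delta$, such that for $d_k(x)\le1$,
$$|h_{k,\xi}-f|(x)\le C_1d_k(x),\qquad\big\|(\nabla h_{k,\xi}-\nabla f)(x)-(\mathrm{Id}-\Pi_k)(N_\xi-\nabla f)(\Pi_kx)\big\|\le C_1d_k(x).\tag{8}$$
Take a ladder with $\eta_1'\le1/2$, $2C_1\eta_1'\le\delta$ and $4\nu^2C_1\beta\le\delta$. Let $\pi$ and $\eta$ be given by Lemma 3 with $s=\min\{\eta_\nu/2,\delta\}$. Put
$$\tilde\chi_k=\chi_k\circ\pi,\qquad\psi_k=\tilde\chi_k\prod_{i<k}(1-\tilde\chi_i),\qquad h_\xi=f+\sum_k\psi_k\,(h_{k,\xi}-f).$$
The $\psi_k$ are nonnegative, do not depend on $\xi$, and have sum $1-\prod_k(1-\tilde\chi_k)\le1$.

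*The three bounds.* Both $\psi_k(x)$ and $\nabla\psi_k(x)$ vanish unless $d_k(\pi(x))\le\eta_k'$, and in that case $d_k(x)\le2\eta_k'$. This gives $|h_\xi-f|\le\delta$. Next,
$$\nabla h_\xi-\nabla f=\sum_k\psi_k(\nabla h_{k,\xi}-\nabla f)+\sum_k(h_{k,\xi}-f)\nabla\psi_k.$$
By (8) and Lemma 2(b), the first sum has norm at most $\sqrt2+O(\delta)$, and its mean over $\xi\sim\mathcal D$ is $O(\delta)$.

For the second sum, suppose $d_k(\pi(x))\le\eta_k'$, $i\le k$ and $\nabla\tilde\chi_i(x)\ne0$. Then $d_i(\pi(x))\ge\eta_i$. Hence $d_k(x)\le2d_i(\pi(x))$, whether $i=k$ or $i<k$, and so $d_k(x)\|\nabla\tilde\chi_i(x)\|\le4\beta$. The second sum therefore has norm at most $4\nu^2C_1\beta\le\delta$.

*Invariance.* Let $\xi\in S$, and work on the open set $\{d_S<\eta\}$. There $d_S(\pi(x))\le\eta_\nu$, so $\sum_k\psi_k=1$.

We check that $\psi_k(x)=0$ if $A_k\not\subset S$. We may assume $d_k(\pi(x))\le\eta_k'$. The set $A_i=A_k\cap S$ has $i<k$, and (7) gives $d_i(\pi(x))\le2K\eta_k'\le\eta_i$. So $\tilde\chi_i(x)=1$ and $\psi_k(x)=0$.

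Thus $h_\xi=\sum_{A_k\subset S}\psi_kh_{k,\xi}$ on this open set. In this sum $\nabla h_{k,\xi}\in W_S$, and $\nabla\psi_k\in W_S$ by Lemma 3. Hence $\nabla h_\xi\in W_S$. Integrating along the segment from $x$ to $\Pi_Sx$ concludes the proof. ∎

### A.4 Proof of Proposition 1

*The instance.* Let $\varphi:\mathbb R\to\mathbb R$ be smooth and convex, with $\varphi(t)=\max\{t,0\}$ for $|t|\ge1$. Put $\operatorname{smax}(s,t)=t+\varphi(s-t)$. This function is convex and nondecreasing in each argument. It is at least $\max\{s,t\}$, with equality when $|s-t|\ge1$.

Let $U:\mathcal X\to\mathbb R^d$ be a uniformly random linear isometry, and define
$$\mathcal L(x)=\tfrac12\|x\|^2+\operatorname{smax}\big(f(U^\top x),\|x\|^2-3\big),$$
$$\tilde\ell(x,\xi)=\tfrac12\|x\|^2+\operatorname{smax}\big(h_\xi(U^\top x),\|x\|^2-3\big).$$
There is $R=O(1)$, with $R\ge2$, such that all these functions equal $\frac32\|x\|^2-3$ for $\|x\|\ge R$. The function $\mathcal L$ is $1$-strongly convex, and it is $L$-smooth for some $L$ independent of $d$. Evaluating it at $U(v/4,0)$ gives
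$$\mathcal L^*\le-\|v\|^2/32+O(\delta).\tag{9}$$
In particular $\|x^*\|\le R$ for small $\delta$. Since $|h_\xi-f|\le\delta$, the chain rule gives
$$\nabla\tilde\ell(x,\xi)-\nabla\mathcal L(x)=c(x)\,U(\nabla h_\xi-\nabla f)(U^\top x)+O(\delta),$$
where $c(x)\in[0,1]$ does not depend on $\xi$. By Lemma 4, this difference has norm at most $\sqrt2+O(\delta)$ and mean $O(\delta)$.

Set $\ell(\cdot,\xi)=\tilde\ell(\cdot,\xi)$ for $\xi\ne\xi_0$, and
$$\ell(\cdot,\xi_0)=\tilde\ell(\cdot,\xi_0)+\frac1{\mathcal D(\xi_0)}\Big(\mathcal L-\sum_\xi\mathcal D(\xi)\tilde\ell(\cdot,\xi)\Big).$$
The population risk of $\ell$ is exactly $\mathcal L$. For small $\delta$, we have $\|\nabla\ell(x,\xi)-\nabla\mathcal L(x)\|\le2$ for all $x,\xi$. So $\ell\in\mathcal F_d(L,R)$.

*The algorithm stays close to $W_S$.* Fix $S\not\ni\xi_0$ and the random seed of the algorithm. For $\xi\in S$, define censored losses by replacing $U^\top x$ with $\Pi_SU^\top x$ in $\tilde\ell$. Run the algorithm on them. Its queries and its output, at most $T+1$ points in all, depend on $U$ only through $U\Pi_S$.

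Let $k=\dim\mathcal X$. Given $U\Pi_S$, the image under $U$ of a unit vector of $W_S^\perp$ is uniform on the unit sphere of a subspace of dimension at least $d-k$. Such a vector $b$ satisfies the standard bound $\mathbb P(|\langle b,x\rangle|\ge t)\le2e^{-(d-k)t^2/(2R^2)}$ for $\|x\|\le R$. We apply it with $t=\eta/\sqrt k$ to an orthonormal basis of $W_S^\perp$. Except with probability
$$2k(T+1)\exp\Big(-\frac{(d-k)\eta^2}{2kR^2}\Big),$$
each of the points satisfies $\|x\|>R$ or $d_S(U^\top x)<\eta$. This probability is at most $\delta$ if $d\ge C\log(2T)$ and $C$ is large enough.

Near each such point, the censored and true losses coincide, by the choice of $R$ or by Lemma 4. By induction on the queries, the true run is then the censored run.

*Conclusion.* On this event, either $\|\hat x\|>R$ and $\mathcal L(\hat x)\ge3$, or Lemma 2(a) gives
$$\mathcal L(\hat x)\ge\tfrac12\|\Pi_SU^\top\hat x\|^2+f(\Pi_SU^\top\hat x)-O(\eta)\ge\frac{\rho(S)-\|v\|^2}{32}-O(\delta).$$
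With (9), the expected excess risk is at least $\rho(S)/32-O(\delta)$. Since $B^2/(128\mu)=1/32$, it remains to take $\delta$ small enough. ∎

## B Proofs of the upper bounds

Here $\mu=B=1$, so two gradients at the same point differ by at most $2$.

**Lemma 5.** There are nonnegative weights $a(A)$ and $\phi(A,\xi)$ such that, with the convention $0/0=0$,
$$P(A)+\sum_{\xi\notin A}\phi(A,\xi)\le w(A)\quad(A\in\mathcal N),\qquad\sum_{A\in\mathcal N}\sum_{\xi\notin A}\frac{a(A)^2\mathcal D(\xi)^2}{\phi(A,\xi)}\le16\Lambda.\tag{10}$$

*Proof.* Maximize $\sum_AP(A)\rho(A)$ over the variables $\rho(A)\ge0$ and $s(A,\xi)\in\mathbb R$, for $A\in\mathcal N$ and $\xi\notin A$. We set $\rho=0$ on the sets of full measure, and impose
$$s(A,\xi)^2\le\partial_\xi\rho(A),\qquad\rho(A)\le\sum_{\xi\notin A}\mathcal D(\xi)s(A,\xi).$$
Let $\Lambda'$ be the value of this convex program. A feasible $\rho$ satisfies (1) on nonempty sets, so $\rho\le1$. Then $\rho/4$, extended by the value $1/2$ at $\emptyset$, is admissible. Hence $\Lambda'\le4\Lambda$.

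For small $c>0$, the point $\rho(A)=c|A^c|$, $s=\sqrt{c/2}$ is strictly feasible. By Slater's theorem, there are multipliers $\phi,a\ge0$ for the two families of constraints such that
$$\Lambda'=\sup_{\rho\ge0,\,s}\ \sum_A\rho(A)\Big[P(A)+\sum_{\xi\notin A}\phi(A,\xi)-w(A)\Big]+\sum_{A,\xi}\big[a(A)\mathcal D(\xi)s(A,\xi)-\phi(A,\xi)s(A,\xi)^2\big].$$
The supremum is finite, which gives the first part of (10). Maximizing in $s$ shows that the double sum in (10) equals $4\Lambda'$. ∎

**Lemma 6.** Let $a,I\ge0$, $b>0$ and $z\in\mathbb R^d$. Suppose $\|H-\nabla\mathcal L\|\le b$ everywhere, and put $e(x)=aH(x)+I(x-z)$. Started at $z$, the iteration $x\leftarrow x-e(x)/(aL+I)$ reaches a point with $\|e(x)\|\le3ab$. The number of steps is bounded in terms of $a,I,b,L$ and a bound on $\|z-x^*\|$. Moreover,
$$a(\mathcal L(x)-\mathcal L^*)\le\frac I2\|z-x^*\|^2-\frac{a+I}2\|x-x^*\|^2+\big\langle a(\nabla\mathcal L-H)(x)+e(x),\,x-x^*\big\rangle.\tag{11}$$

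*Proof.* If $a=0$, the iteration stops at once. Otherwise let $\Psi=a(\mathcal L-\mathcal L^*)+\frac I2\|\cdot-z\|^2$. This function is nonnegative and $(aL+I)$-smooth, $\Psi(z)\le aL\|z-x^*\|^2/2$, and $\|e-\nabla\Psi\|\le ab$. While $\|e\|>3ab$, each step decreases $\Psi$ by at least
$$\frac{\|e\|^2/2-ab\|e\|}{aL+I}\ge\frac{3a^2b^2}{2(aL+I)}.$$
This bounds the number of steps.

Strong convexity gives $\mathcal L(x)-\mathcal L^*\le\langle\nabla\mathcal L(x),x-x^*\rangle-\frac12\|x-x^*\|^2$. To obtain (11), substitute $a\nabla\mathcal L=a(\nabla\mathcal L-H)+e+I(z-x)$ and use $2\langle z-x,x-x^*\rangle\le\|z-x^*\|^2-\|x-x^*\|^2$. ∎

**Proof of Proposition 2.** For the analysis, consider $(x_A,e_A)=\mathrm{Solve}(A)$ for every $A\in\mathcal N$, whether or not $A$ can occur in a training set. Its law depends only on $A$ and $\ell$. We have
$$(\nabla\mathcal L-H_A)(x)=\sum_{\xi\notin A}\mathcal D(\xi)\big[\nabla\ell(x,\xi)-\nabla\ell(x,\xi_A)\big],$$
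so Lemma 6 applies with $b=2\mathcal D(A^c)$.

When $\phi(A,\xi)>0$, let $z_{A,\xi}$ be the point (2) computed from $(x_A,e_A)$ with $A'=A$. If $a(A)>0$, then (10) forces $\phi(A,\xi)>0$ for every $\xi\notin A$ of positive mass. If $a(A)=0$, then $e_A=0$. In both cases,
$$\sum_\xi\phi(A,\xi)(x_A-z_{A,\xi})=a(A)(\nabla\mathcal L-H_A)(x_A)+e_A,\qquad\|x_A-z_{A,\xi}\|\le\frac{8a(A)\mathcal D(\xi)}{\phi(A,\xi)}.\tag{12}$$
By (11), (12) and induction on $|A|$, the distances of all these points to $x^*$ are bounded independently of $d$. So is the number of queries.

Let $Z(A,\xi)=\frac12\phi(A,\xi)\,\mathbb E\|z_{A,\xi}-x^*\|^2$, with $Z=0$ when $\phi=0$. By step 1, the starting point $z$ of $\mathrm{Solve}(A)$ satisfies
$$\tfrac12I(A)\,\mathbb E\|z-x^*\|^2=\sum_{\xi\in A}Z(A\setminus\xi,\xi).$$
Expand $\|z_{A,\xi}-x^*\|^2$ around $x_A$. Using (11), (12) and $\sum_\xi\phi(A,\xi)\le w(A)$, we get
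$$a(A)\,\mathbb E[\mathcal L(x_A)-\mathcal L^*]\le\sum_{\xi\in A}Z(A\setminus\xi,\xi)-\sum_{\xi\notin A}Z(A,\xi)+32\sum_{\xi\notin A}\frac{a(A)^2\mathcal D(\xi)^2}{\phi(A,\xi)}.$$
Sum over $A\in\mathcal N$. Every term $Z$ that appears with a plus sign also appears with a minus sign. Hence
$$\sum_Aa(A)\,\mathbb E[\mathcal L(x_A)-\mathcal L^*]\le512\Lambda.\tag{13}$$

Finally, let $V(A)$ be the probability that the initial removal phase visits $A$. Assumption 1 gives $S\in\mathcal N$. By downward induction on $|A|$ and (10),
$$V(A)\le P(A)+\sum_{\xi\notin A}\phi(A,\xi)\le w(A).$$
So the phase only visits sets with $w(A)>0$, and it stops at $A$ with probability at most $a(A)$. Excess risks are nonnegative, so (13) bounds the expected excess risk of the output. ∎

**Proof of Proposition 5.** We use the linear weights of Lacoste-Julien et al. (2012). Let $H=\nabla\ell(\cdot,\xi_1)$, $I_t=t(t-1)/2$ and $z_1=0$. For $t\le n$, obtain $(x_t,e_t)$ from Lemma 6 with $(a,I,b,z)=(t,I_t,2,z_t)$, and put
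$$z_{t+1}=x_t-\frac{t[\nabla\ell(x_t,\xi_{t+1})-H(x_t)]+e_t}{I_{t+1}}.$$
The sample $\xi_{n+1}$ is used only in the analysis. The numerator has norm at most $8t$, and its conditional mean given $\xi_1,\dots,\xi_t$ is $t(\nabla\mathcal L-H)(x_t)+e_t$. So (11) gives
$$t\,\mathbb E[\mathcal L(x_t)-\mathcal L^*]\le\frac{I_t}2\mathbb E\|z_t-x^*\|^2-\frac{I_{t+1}}2\mathbb E\|z_{t+1}-x^*\|^2+64.$$
Sum over $t\le n$, and return $x_t$ with probability proportional to $t$. ∎

## C Proofs of Section 4

### C.1 Two ways to bound $\Lambda$

**Lemma 7.** Let $r_0\ge\dots\ge r_n\ge0$, $b\ge0$ and $c>0$. If $r_t\le b\sqrt{r_t}+\sqrt{c(r_t-r_{t+1})}$ for all $t<n$, then $r_n\le b^2+4c/n$.

*Proof.* Put $u_t=r_t-b^2$ and assume $u_n>0$. Since $b\sqrt{r_t}\le(b^2+r_t)/2$, we have $u_tu_{t+1}\le u_t^2\le4c(u_t-u_{t+1})$. So $1/u_{t+1}\ge1/u_t+1/(4c)$, and $u_n\le4c/n$. ∎

We apply this lemma to $r_t=\mathbb E\rho(A_t)$, where $\rho$ is admissible and $\emptyset=A_0\subset A_1\subset\cdots$ are random sets.

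**Lemma 8.** Let $\tau:2^\Xi\to[0,\infty]$ be nondecreasing, and let $\beta\ge0$. Suppose that
$$\mathbb E_{\xi\sim\mathcal D}\sqrt{\min\{1,\tau(A\cup\xi)-\tau(A)\}}\ge\beta\qquad\text{whenever }\tau(A)\le1.$$
Then $\Lambda\ge\frac{\beta^2}4\mathbb P(\tau(S)\le1)$.

*Proof.* Let $\rho=\frac{\beta^2}4(2-\tau)$ where $\tau\le1$, and $\rho=0$ elsewhere. If $\tau(A)\le1$, then $\rho(A)\le\beta^2/2$ and $\partial_\xi\rho(A)\ge\frac{\beta^2}4\min\{1,\tau(A\cup\xi)-\tau(A)\}$. So $\rho$ is admissible. ∎

### C.2 Proof of Proposition 3

Add i.i.d. draws from $\mathcal D$ one at a time. By (1) and Jensen's inequality, Lemma 7 applies with $b=0$ and $c=1$. So $\mathbb E\rho(Z_m)\le4/m$. Since $\rho\le1$, this gives $\mathbb E\rho(S)\le4/m+\Delta_m$.

For the lower bound, assume $\Delta_m>0$. The coupling theorem of Strassen (1965) states here that
$$\Delta_m=\max_{\mathcal U}\big[\mathbb P(S\in\mathcal U)-\mathbb P(Z_m\in\mathcal U)\big],$$
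where $\mathcal U$ ranges over the families closed under taking subsets. A maximizer satisfies $\mathbb P(S\in\mathcal U)\ge\Delta_m$ and $\mathbb P(Z_m\notin\mathcal U)\ge\Delta_m$.

Let $t(A)$ be the expected number of i.i.d. draws that must be added to $A$ to leave $\mathcal U$. This function is nonincreasing. It is at most $K=m/\Delta_m$, because each block of $m$ draws leaves $\mathcal U$ with probability at least $\Delta_m$. On $\mathcal U$, we have $\mathbb E_\xi[t(A)-t(A\cup\xi)]=1$.

Take $\tau=1-t/K$ on $\mathcal U$, and $\tau=\infty$ elsewhere. Since $\sqrt s\ge s$ on $[0,1]$, Lemma 8 applies with $\beta=1/K$. ∎

### C.3 Proof of Proposition 4

By rescaling, every $f:\Xi\to[0,1]$ satisfies $\mathbb E_{\mathcal D}f\le\omega_n(1+\sqrt{n\mathbb E_{\mathcal D'}f^2})$. If $\rho(A)>0$, apply this to $f(\xi)=\sqrt{\partial_\xi\rho(A)/\rho(A)}$. With (1), it gives
$$\rho(A)\le\omega_n\sqrt{\rho(A)}+\omega_n\sqrt{n\,\mathbb E_{\xi\sim\mathcal D'}\partial_\xi\rho(A)}.$$
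Add the $n$ draws one at a time. Lemma 7 with $b=\omega_n$ and $c=n\omega_n^2$ yields $\Lambda\le5\omega_n^2$.

For the lower bound, let $f$ be half of a maximizer in the definition of $\omega_n$, and put
$$\tau(A)=\sum_{\xi\in A}\Big[f(\xi)^2+\frac{4\mathcal D(\xi)f(\xi)}{\omega_n}\Big].$$
If $\tau(A)\le1$, then $\sum_{\xi\notin A}\mathcal D(\xi)f(\xi)\ge\omega_n/4$. So Lemma 8 applies with $\beta=\omega_n/4$. Moreover $\mathbb E\tau(S)\le1/4+2n\max_\xi\mathcal D'(\xi)\le1/2$, so $\mathbb P(\tau(S)\le1)\ge1/2$. ∎

### C.4 Proof of Proposition 6

Note that $\alpha/m=\alpha^{2-2^{k+1}}$.

*Upper bound.* Let $\lambda_j=\alpha^{-2^j}/2$ and $p_j=\lambda_0\cdots\lambda_{j-1}=2^{-j}\alpha^{1-2^j}$. Perform $m$ steps. At each step, pick an agent uniformly at random. If it has already supplied $j<k$ points, add its next point with probability $\lambda_j$.

Let $J_i$ be the number of points supplied by agent $i$ at a given time. A union bound over the times at which they are supplied gives $\mathbb P(J_i\ge j)\le p_j$, and $\mathbb P(J_i=J_{i'}=k)\le p_k^2$ for $i\ne i'$. Put
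$$X=\frac1m\#\{i:J_i=k\},\qquad Y=\frac1m\sum_{i:J_i<k}\frac1{\lambda_{J_i}}.$$
Then $\mathbb EX^2\le p_k/m+p_k^2\le2\alpha/m$ and $\mathbb EY\le\sum_{j<k}p_j/\lambda_j\le4\alpha$. By (1) and the Cauchy–Schwarz inequality,
$$\rho(A_t)\le X\sqrt{\rho(A_t)}+\frac1m\sum_{i:J_i<k}\sqrt{\mathbb E_{\xi\sim\mathcal D_i}\partial_\xi\rho(A_t)}\le X\sqrt{\rho(A_t)}+\sqrt{Y\,\mathbb E[\rho(A_t)-\rho(A_{t+1})\mid\text{past}]}.$$
Take expectations and use Cauchy–Schwarz again. Lemma 7 with $b^2=2\alpha/m$ and $c=4\alpha$ gives $\Lambda\le18\alpha/m$.

*Lower bound.* Now let $q_j=2^j\alpha^{1-2^j}$. Since $\alpha\ge4$, for $1\le j\le k$ we have
$$q_j\le q_{j-1}/2,\qquad q_{j-1}^2/q_j=2^{j-2}\alpha,\qquad q_j\ge\sqrt{\alpha/m}\ge1/m.$$
Let $n_j(A)$ be the number of agents whose support contains at least $j$ points of $A$. Put $\tau(A)=\infty$ if $n_{k+1}(A)>0$, and otherwise
$$\tau(A)=\sum_{j=1}^k2^{-j}\min\Big\{1,\frac{n_j(A)}{\lceil mq_j\rceil}\Big\}.$$
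Then $\tau(S)\le1$ always. Let $\tau(A)\le1$.

If $n_k(A)\ge mq_k$, a draw from $\mathcal D$ makes $\tau$ infinite with probability at least $q_k/2\ge\frac12\sqrt{\alpha/m}$.

Otherwise let $j\ge1$ be the smallest index with $n_j(A)<mq_j$. At least $mq_{j-1}/2$ agents have exactly $j-1$ points in $A$. With probability at least $q_{j-1}/4$, the draw is a new point of such an agent, and $\tau$ then increases by at least $2^{-j}/(2mq_j)$.

In both cases the hypothesis of Lemma 8 holds with $\beta^2=\alpha/(128m)$. ∎

### C.5 Proofs of Proposition 7 and Corollary 1

Let $C(A)$ be the number of possible values of $S$ that contain $A$. Put $\tau(A)=1-\log C(A)/\log M$, with $\tau(A)=\infty$ if $C(A)=0$. Then $\tau(S)\le1$.

We have $\mathbb E_\xi C(A\cup\xi)\le(n/N)C(A)$. By Markov's inequality, $C(A\cup\xi)\le\sqrt{n/N}\,C(A)$ with probability at least $1/2$. So Lemma 8 applies with
$$\beta^2=\frac14\min\Big\{1,\frac{\log(N/n)}{2\log M}\Big\},$$
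which proves Proposition 7.

In Corollary 1 we have $\log(N/n)\ge\frac12\log N$. The lower bounds follow with $M=N^k$ and $M=ND^n$ respectively, where $D$ is the degree of the graph.

For $k$-wise independent samples, $\Delta_k=0$, so Proposition 3 gives $\Lambda\le4/k$. For the walk, keep one state out of every $s=\lceil\log_2(2N)\rceil$. The $s$-step transition probabilities are within $2^{-s}\le1/(2N)$ of $1/N$. So the conditional law of each kept state, given the previous ones, is at least $\mathcal D/2$. Lemma 7 with $b=0$ and $c=2$ gives $\Lambda\le8s/n$, and $\Lambda\le1$ always holds. ∎
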